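# The Worst-Case Concordance of the Cox Partial Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible survival models are commonly trained with Cox's partial likelihood and then judged by the concordance index (C-index). We determine what this practice guarantees when no survival model is assumed. If some risk score has C-index at least $1-\varepsilon$, then every population minimizer of the Cox loss has C-index at least
$$1-\frac{1+o(1)}{2\log(1/\varepsilon)},$$
and both the rate and the constant are optimal. The bound is attained by a cohort with rare long-term survivors, on which least squares ranks optimally. It remains valid under independent censoring with positivity. For the loss computed on batches of size $k$, the worst-case error is of order $\min\{k\varepsilon,1/\log(1/\varepsilon)\}$, and we find the sharp constant in both regimes as $k$ grows. We also give excess risk versions of the guarantees.

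## 1 INTRODUCTION

A central task in survival analysis is to order patients by their risk of an early event. The order is usually assessed by the C-index, the probability that two patients are ranked in agreement with their event times (Harrell et al., 1982). The standard training loss is the negative log partial likelihood of Cox (1972). It is now used with neural networks (Katzman et al., 2018), often on mini-batches and without checking the proportional hazards (PH) assumption.

Nowak-Vila, Elgui and Robin (2023) asked when the minimizer of a training loss maximizes the C-index. They showed that likelihood methods succeed in several well-specified models. They also showed that regression succeeds on their family B, where the conditional mean orders every pair optimally. Their results leave open what the partial likelihood achieves when PH fails.

This paper answers that question over all survival distributions. Call $1-C$ the *discordance*, and suppose that discordance $\varepsilon$ is achievable. One might expect the Cox minimizer to have discordance $O(\varepsilon)$, or at least a power of $\varepsilon$. Since the loss is sensitive to outliers, one might instead expect no guarantee at all. Both expectations are wrong. Our contributions are the following:

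- The Cox minimizer always has discordance at most $(1+o(1))/(2\log(1/\varepsilon))$. This holds uniformly in the batch size and extends to approximate minimizers.
- For the full likelihood, the bound is attained inside family B. To guarantee discordance $d$, the best score must therefore have discordance about $e^{-1/(2d)}$.
- With batch size $k$, the worst case has order $\min\{k\varepsilon,1/\log(1/\varepsilon)\}$. For large $k$ in the first regime, it is asymptotic to $k\varepsilon/4$.
- For the full likelihood, independent censoring with positivity leaves the worst-case constant $1/2$ unchanged.

**Related Work**

Steck et al. (2007) relate the partial likelihood to lower bounds on the C-index and argue that it approximately maximizes concordance. They do not compare its minimizer with the best score. Chen et al. (2026) show that the value of a likelihood loss need not track the C-index during training. Our results concern the point at which training has converged.

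Struthers and Kalbfleisch (1986) and Lin and Wei (1989) describe the limit of misspecified Cox regression. Its sensitivity to outliers, and to long survivors in particular, is well known (Reid and Crépeau, 1985; Valsecchi et al., 1996), and our lower bound builds on this phenomenon. That literature concerns regression coefficients. To our knowledge, it contains no distribution-free bound on the ranking error.

Tarkhan and Simon (2020) and Zeng et al. (2024) study the mini-batch loss under PH. There the population minimizer does not depend on $k$, and larger batches improve efficiency. We show that, without PH, larger batches worsen the worst-case ranking.

Constant-factor guarantees are known for other scores. For $k=2$ the loss is the Bradley–Terry loss, which orders patients by mean rank. Coppersmith et al. (2010) prove that ordering by weighted wins is a 5-approximation, so this case is essentially known. The analysis of the median by Kleinberg and Raghu (2015) implies a factor of 3 for the conditional median.

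## 2 SETTING AND BACKGROUND

### 2.1 Survival Analysis

A *survival model* $\mu$ is a joint law of covariates $X$ and an event time $T$. We assume only that the marginal distribution function $F$ of $T$ is continuous. The *rank* $U=F(T)$ is then uniform on $(0,1)$. Censoring is introduced in Section 4.3.

A *score* is a bounded measurable function $f$ of the covariates, with large values indicating early events. Primes on random variables denote independent copies, and $\mathbb E[Y;A]$ means $\mathbb E[Y1_A]$.

### 2.2 Concordance Index

The discordance of a score is
$$D(f)=1-C(f)=2\,\mathbb P\{T<T',\,f(X)<f(X')\}+\tfrac12\,\mathbb P\{f(X)=f(X')\}.$$
Our theorems and proofs are unchanged if ties count as full errors, as in Nowak-Vila et al. (2023).

Throughout, $0<\varepsilon\le1/10$ and $L=\log(1/\varepsilon)$. Let $\mathrm P_\varepsilon$ be the set of models in which some score has discordance at most $\varepsilon$. The following lemma links discordance to errors in predicting $U$. Its first part is the population form of an inequality of Diaconis and Graham (1977).

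**Lemma 2.1.**

(i) *If $\mu\in\mathrm P_\varepsilon$, there is $\rho=\rho(X)\in[0,1]$ with $\mathbb E(U-\rho)_+=\mathbb E(\rho-U)_+\le\varepsilon/2$.*

(ii) *Let $g=g(X)\in[0,1]$ be a nonincreasing function of $f(X)$. Put $d_+=\mathbb E(g-U)_+$ and $d_-=\mathbb E(U-g)_+$. Then $D(f)\le2(\sqrt{d_+}+\sqrt{d_-})^2$.*

All proofs are in the Supplementary Materials.

### 2.3 Partial Likelihood

Write $w=e^f$ and $r(u)=\mathbb E[w(X);U>u]$. The risk on independent batches of size $k\ge2$, and the large-sample risk of the full likelihood, are
$$\mathcal R_k(f)=\mathbb E\,\frac1k\sum_{j=1}^k\Big[\log\sum_{i:\,T_i\ge T_j}w(X_i)-f(X_j)\Big],\qquad \mathcal R_\infty(f)=\mathbb E[\log r(U)-f(X)].$$
For $k=\infty$ we read $1/k$, $1/(k-1)$, $u^k$ and $u^{k-1}$ as zero. Minimization is over all scores, so any loss of concordance is caused by the training loss itself.

**Definition 2.2 (Worst-case discordance).**
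$$\Psi_k(\varepsilon)=\sup\{D(f):\ \mu\in\mathrm P_\varepsilon,\ f\text{ minimizes }\mathcal R_k\text{ under }\mu\}.$$

A loss that is Fisher consistent for all models would have worst-case discordance at most $\varepsilon$.

## 3 MINIMIZERS OF THE PARTIAL LIKELIHOOD

### 3.1 Residuals and Predicted Ranks

Fix a score $f$, and let $S_j(u)=\sum_{i=1}^jw(X_i)1\{U_i>u\}$, with $S_0=0$. For $a>0$ and finite $k$, define
$$h(a,u)=(k-1)\,\mathbb E\frac{a}{a+S_{k-2}(u)},\qquad H(a,u)=\mathbb E\frac a{a+S_{k-1}(0)}+\int_0^uh(a,s)\,ds .$$
For $k=\infty$, set $h(a,u)=a/r(u)$ and $H(a,u)=\int_0^uh(a,s)\,ds$. Write $H_x=H(w(x),\cdot)$ and $h_x=h(w(x),\cdot)$, and put
$$W=H_X(U),\qquad \xi=\mathbb E\,\big|\mathbb E[W\mid X]-1\big|.$$
For $k=\infty$, $H_x$ is the fitted cumulative hazard and $W$ is the residual of Cox and Snell (1968).

**Lemma 3.1.** *Let $u\in(0,1)$.*

(i) *We have $\xi\le\sqrt{2(\mathcal R_k(f)-\inf\mathcal R_k)}$. In particular, $\mathbb E[W\mid X]=1$ at a minimizer.*

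(ii) *The function $H(a,\cdot)$ is convex, continuously differentiable and strictly increasing, and it equals $1$ at a point of $(0,1)$. The function $H(\cdot,u)$ is strictly increasing and takes the value $1$. Moreover, $h(a,u)$ is nondecreasing in $a$, and $H(a,u)/a$ is nonincreasing in $a$.*

(iii) *The ratio $h(a,u)/H(a,u)$ is nonincreasing in $a$.*

(iv) *We have $\mathbb EW=1$, $\ \mathbb E[h_X(u);U>u]=1-u^{k-1}$, and*
$$\mathbb E[H_X(u);U>u]=\mathbb E[W-1;U>u]+\frac{1-u^k}{k}.\tag{1}$$

Define the *predicted rank* $g(x)$ by $H_x(g(x))=1$. It is a strictly decreasing function of $f(x)$. We write $g$ for $g(X)$.

### 3.2 The Flux of Residuals

At a minimizer, the deficit $1-W$ from events before $g$ balances the surplus $W-1$ from events after $g$. We view this as a transport of mass along the rank axis. The *flux* through $u$ is
$$\Phi(u)=\mathbb E[1-W;\,U\le u<g]+\mathbb E[W-H_X(u);\,g\le u<U].\tag{2}$$
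The flux controls the growth of $H_x$ on both sides of the predicted rank.

**Lemma 3.2.** *Let $\kappa=\sup_u\Phi(u)+\xi+1/k$ and $u\in(0,1)$.*

(i) *If $u\ge g(x)$, then $(\Phi(u)-\xi)\,h_x(u)\le H_x(u)$.*

(ii) *If $u<g(x)$, then*
$$g(x)-u\le2(1-H_x(u)),\qquad H_x(u)\,(g(x)-u)\le16\kappa\,(1-H_x(u)).$$

The next proposition is the main step. We state it for a general family $H_x$ so that it also applies under censoring.

**Proposition 3.3.** *Let $\mu\in\mathrm P_\varepsilon$ and $\sqrt\varepsilon<\delta\le1/2$. Let $(H_x)$ be a measurable family of positive, strictly increasing, locally absolutely continuous functions on $(0,1)$, with derivatives $h_x$ and with $H_x(g(x))=1$. Suppose that $W=H_X(U)$ is integrable, and define $\xi$ and $\Phi$ as above. Assume that, for almost every $u$ with $\Phi(u)>\delta^2$,*
$$(1-\delta)\,\Phi(u)\,h_x(u)\le H_x(u)\quad\text{whenever }g(x)\le u.\tag{3}$$
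*Put $L_\delta=(1-\delta)\log(\delta^2/\varepsilon)$ and $\xi_-=\mathbb E(1-\mathbb E[W\mid X])_+$. Then*
$$\mathbb E[(1-W)(g-U)_+]\le\frac1{4L_\delta}+7\delta+\xi_-,\tag{4}$$
$$\mathbb E[1-W;\,g-U>2\delta]\le\frac1{L_\delta}+5\delta+\xi_-,\qquad\sup_u\Phi(u)\le\frac1{L_\delta}+7\delta+\xi.\tag{5}$$

The idea is as follows. A fraction $\eta$ of patients can be predicted too late only if rare outcomes with residuals of order $1/\varepsilon$ compensate. For these patients $\log H_x$ must rise by about $L$. By (3), this uses up a share $\eta L$ of the rank axis. At most $1-\eta L$ remains for the prediction error, and $\eta(1-\eta L)\le1/(4L)$.

### 3.3 Rare Long-Term Survivors

The following model attains this trade-off. Event times are almost determined by the covariate, except that the sickest patients occasionally outlive all the others.

**Definition 3.4 (Responder model).** Let $1\le m<n$ be integers, $\eta=m/n$ and $0<p\le1/2$. Let $X$ be uniform on $\{1,\dots,n\}$, and let $V$ be independent and uniform on $(0,1)$.

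- If $X>m$, then $T=n+X+V$.
- If $X\le m$, then, independently of $V$, the patient is a *responder* with probability $p$. Responders have $T=2n+1+V$, and the others have $T=X+V$.

**Proposition 3.5.** *The responder model belongs to family B, and the score $x\mapsto-x$ has discordance at most $2\eta p+1/n$. For each $k\in\{2,\dots,\infty\}$, the risk $\mathcal R_k$ has a minimizer. With $\tau=\eta+1/k+1/n$, every minimizer satisfies*
$$D(f)\ge2\eta(1-p)\Big[1-\tau\Big(\log\frac1p+3\Big)-\frac1{(k-1)p}\Big].\tag{6}$$

## 4 EXCESS RISK AND WORST-CASE BOUNDS

### 4.1 Excess Risk Bounds

The first theorem holds for every score, so it does not require a minimizer to exist.

**Theorem 4.1 (Excess risk bounds).** *There is a universal constant $c$ such that, for every $\mu\in\mathrm P_\varepsilon$, every $k\in\{2,\dots,\infty\}$ and every score $f$,*
$$D(f)\le\min\Big\{8k\varepsilon+8\xi,\ \ \frac1{2L}+c\,\frac{\log L}{L^2}+c\,\xi^{1/3}\Big\},$$
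*where $\xi\le\sqrt{2(\mathcal R_k(f)-\inf\mathcal R_k)}$.*

### 4.2 Worst-Case Discordance

**Theorem 4.2 (Main theorem).** *As $\varepsilon\to0$,*
$$\Psi_\infty(\varepsilon)=\frac{1+o(1)}{2\log(1/\varepsilon)}.$$
*More generally, as $\varepsilon\to0$ and $k\to\infty$ at any relative rate, with $k=\infty$ allowed,*
$$\frac{1-o(1)}{2L+4/(k\varepsilon)}\ \le\ \Psi_k(\varepsilon)\ \le\ \frac{1+o(1)}{\max\{2L,\ 4/(k\varepsilon)\}}.\tag{7}$$
*For all $k\ge2$ and $\varepsilon\le1/10$, $\Psi_k(\varepsilon)$ lies between two universal positive multiples of $\min\{k\varepsilon,1/L\}$. All the lower bounds hold within family B.*

Thus $\Psi_k(\varepsilon)\sim1/(2L)$ when $k\varepsilon L\to\infty$, and $\Psi_k(\varepsilon)\sim k\varepsilon/4$ when $k\to\infty$ and $k\varepsilon L\to0$. When $k\varepsilon L$ is of order one, the two sides of (7) differ asymptotically by a factor of at most two. We have not determined the constant in that window.

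### 4.3 Right-Censored Data

Let the censoring time $T^c$ be independent of $(X,T)$, and put $G(u)=\mathbb P\{T^c\ge F^{-1}(u)\}$. An event at rank $u$ is observed with probability $G(u)$, and its risk set has weight $G(u)r(u)$. Up to an additive constant, the usual censored partial likelihood therefore has population risk
$$\mathcal R^G(f)=\mathbb E\big[G(U)\,(\log r(U)-f(X))\big].$$
Discordance is still defined through the event times.

**Theorem 4.3 (Censoring).** *For each $\gamma\in(0,1]$ there is a constant $c_\gamma$ such that, if $\mu\in\mathrm P_\varepsilon$ and $G\ge\gamma$ on $(0,1)$, every minimizer of $\mathcal R^G$ satisfies*
$$D(f)\le\frac1{2L}+c_\gamma\frac{\log L}{L^2}.$$

The constant $1/2$ is optimal over this class, which includes $G\equiv1$. We do not treat covariate-dependent censoring or censored mini-batches.

## 5 NUMERICAL EXAMPLE

The gap is visible at moderate values of $\varepsilon$. Take the responder model with $n=10^5$, $\eta=0.06$ and $p=0.008$. Fewer than one patient in two thousand is a responder. Evaluating Proposition 3.5 and Theorem 4.1 gives the following bounds.

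| Score | C-index |
|---|---|
| Negative conditional mean | $\ge0.999$ |
| Minimizer of $\mathcal R_2$ | $\ge0.984$ |
| Minimizer of $\mathcal R_{1024}$ | $\le0.953$ |
| Minimizer of $\mathcal R_\infty$ | $\le0.937$ |

---

# Supplementary Materials

**Outline.** Section A proves the results of Sections 2 and 3. Section B proves the three theorems of Section 4.

## A PROOF OF RESULTS FROM SECTIONS 2 AND 3

### A.1 Proof of Lemma 2.1

(i) Choose $f_0$ with $D(f_0)\le\varepsilon$. Let
$$J=1\{f_0(X')>f_0(X)\}+\tfrac12\,1\{f_0(X')=f_0(X)\},\qquad\rho=\mathbb E[J\mid X].$$
Then $U-\rho=\mathbb E[1\{U'<U\}-J\mid X,U]$. This variable has mean zero, and
$$\mathbb E|U-\rho|\le\mathbb E\big|1\{U'<U\}-J\big|=D(f_0).$$

(ii) We have $D(f)\le2\,\mathbb P\{U<U',\,g\ge g'\}$. On this event,
$$0<U'-U\le(g-U)_++(U'-g')_+.$$
So for $\theta\in(0,1)$, either $0<U'-U\le(g-U)_+/\theta$ or $0<U'-U\le(U'-g')_+/(1-\theta)$. By independence and uniformity, these events have probabilities at most $d_+/\theta$ and $d_-/(1-\theta)$. Optimizing over $\theta$ gives the claim. ∎

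### A.2 Proof of Lemma 3.1

(i) We first show that, for bounded $b$,
$$\frac d{dt}\mathcal R_k(f+tb)\Big|_{t=0}=\mathbb E[b(X)(W-1)].\tag{8}$$
For $k=\infty$, the derivative is $\int_0^1\mathbb E[b(X)w(X);U>s]\,r(s)^{-1}ds-\mathbb Eb(X)$, and Fubini's theorem gives (8).

For finite $k$, fix one patient with weight $a$ and rank $u$. Let $S=S_{k-1}$ be formed from the other patients. The derivative of the summed batch loss in this patient's score is $N(u)-1$, where
$$N(u)=\frac a{a+S(u)}+\sum_{j\le k-1:\,U_j<u}\frac a{a+S(U_j-)}.$$
The function $N$ starts at $a/(a+S(0))$ and jumps by $a/(a+S(U_j))$ when $u$ passes $U_j$. Hence $\mathbb EN(u)=H(a,u)$, and (8) follows by exchangeability.

The second derivative in $t$ is an average of variances of $b$ under the normalized weights on the risk sets. It is at most $1$ when $|b|\le1$. Taking $b=-\operatorname{sign}(\mathbb E[W\mid X]-1)$ and $t=\xi$ therefore lowers the risk by at least $\xi^2/2$.

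(ii) The function $h(a,\cdot)$ is positive, continuous and nondecreasing. The monotonicity statements in $a$ follow from those of $a/(a+S)$, or from linearity when $k=\infty$. Also $H(a,0)<1$.

For finite $k$, we have $h(a,s)\ge(k-1)\mathbb P\{S_{k-2}(s)=0\}=(k-1)s^{k-2}$, so $H(a,1)>1$. As $a$ runs over $(0,\infty)$, $H(a,u)$ increases continuously from $u^{k-1}$ to $1+(k-1)u$. For $k=\infty$, boundedness of $f$ gives $r(s)=O(1-s)$, so $H(a,1-)=\infty$.

(iii) For $k=\infty$ the ratio does not depend on $a$. For finite $k$, put $\varphi_s(t)=\mathbb E\exp(-t\,w(X)1\{U>s\})$. Since $a/(a+S)=\int_0^\infty ae^{-at}e^{-tS}dt$,
$$h(a,s)=(k-1)\int_0^\infty ae^{-at}\varphi_s(t)^{k-2}dt,\qquad H(a,0)=\int_0^\infty ae^{-at}\varphi_0(t)^{k-1}dt .$$
For $s<u$, the difference $\varphi_u(t)-\varphi_s(t)=\mathbb E[1-e^{-tw(X)};s<U\le u]$ increases with $t$, while $\varphi_u(t)$ decreases. Thus $\varphi_s/\varphi_u$ is nonincreasing in $t$, and so is
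$$Q=\frac{\varphi_0}{k-1}\Big(\frac{\varphi_0}{\varphi_u}\Big)^{k-2}+\int_0^u\Big(\frac{\varphi_s}{\varphi_u}\Big)^{k-2}ds .$$
The ratio $H(a,u)/h(a,u)$ is the mean of $Q(t)$ under the density proportional to $e^{-at}\varphi_u(t)^{k-2}$. Its derivative in $a$ is $-\operatorname{Cov}(t,Q(t))\ge0$.

(iv) For finite $k$, exchangeability gives $\mathbb EH_X(0)=1/k$ and
$$\mathbb E[h_X(u);U>u]=(k-1)\,\mathbb E\Big[\frac{w(X_1)}{S_{k-1}(u)};U_1>u\Big]=\mathbb P\{S_{k-1}(u)>0\}=1-u^{k-1}.$$
Both identities are immediate for $k=\infty$. Integrating the second gives
$$\mathbb E[W-H_X(u);U>u]=1-u-\frac{1-u^k}k,$$
which is (1). Taking $u=0$ gives $\mathbb EW=1$. ∎

### A.3 Proof of Lemma 3.2

Let $\bar\ell(u)=\mathbb E[\min\{H_X(u),1\};U>u]$. Subtracting $\mathbb E[H_X(u)-1;g\le u<U]$ from (1) gives
$$\bar\ell(u)=\Phi(u)+\mathbb E[W-1;g>u]+\frac{1-u^k}k .$$
Since $g$ is a function of $X$, the middle term is at most $\xi$ in absolute value. Hence
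$$\Phi(u)-\xi\le\bar\ell(u)\le\kappa.\tag{9}$$

(i) Choose $a_*$ with $H(a_*,u)=1$, and put $\lambda=h(a_*,u)$. By Lemma 3.1(ii) and (iii), $h(a,u)\ge\lambda$ for $a\ge a_*$, and $h(a,u)\ge\lambda H(a,u)$ for $a\le a_*$. Therefore
$$\lambda\,\bar\ell(u)\le\mathbb E[h_X(u);U>u]\le1.$$
If $g(x)\le u$, then $w(x)\ge a_*$, so $h_x(u)/H_x(u)\le\lambda$. Now use (9).

(ii) Put $\omega=H_x(u)\in(0,1)$ and $\Delta=g(x)-u$.

Suppose first that $H_x(0)\ge1/2$. Then $k$ is finite and $h_x\ge h_x(0)\ge(k-1)H_x(0)\ge k/4$. Hence $\Delta\le4(1-\omega)/k$, which gives both claims.

Suppose now that $H_x(0)<1/2$. Convexity on $[0,g(x)]$ gives $1-\omega\ge\Delta/2$, the first claim. For the second, start from
$$\frac\Delta2=\mathbb E\Big[\frac{g(x)-U}\Delta;\ u<U<g(x)\Big]$$
and split the expectation in two.

- On $\{w(X)\ge w(x)\}$ we have $H_X(u)\ge\omega$. This part is at most $\bar\ell(u)/\omega\le\kappa/\omega$.
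- On $\{w(X)<w(x)\}$ we have $g(X)>g(x)$. By convexity, $1-W\ge1-H_x(U)\ge(1-\omega)(g(x)-U)/\Delta$. This part is at most $\Phi(g(x))/(1-\omega)\le\kappa/(1-\omega)$.

It follows that
$$\omega(1-\omega)\Delta\le2\kappa.\tag{10}$$
If $\omega\le1/2$, then $\omega\Delta\le4\kappa\le8\kappa(1-\omega)$. If $\omega>1/2$, choose $u_0\in(0,u)$ with $H_x(u_0)=1/2$. Applying (10) at $u_0$ gives $g(x)-u_0\le8\kappa$. Convexity on $[u_0,g(x)]$ then gives $1-\omega\ge\Delta/(16\kappa)$. ∎

### A.4 Proof of Proposition 3.3

Let $\rho$ be as in Lemma 2.1, and let $M=\delta^2/\varepsilon>1$.

**Step 1: matching deficit with surplus.** For each $x$, define measures on $(0,1)$ by
$$\alpha_x(du)=(1-H_x(u))_+\,\mathbb P\{U\in du\mid x\},\qquad\beta_x(dv)=1\{v>g(x)\}\,h_x(v)\,\mathbb P\{U>v\mid x\}\,dv .$$
Their masses are $|\alpha_x|=\mathbb E[(1-W)_+\mid x]$ and $|\beta_x|=\mathbb E[(W-1)_+\mid x]$. With the convention $0/0=0$, let
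$$\nu(dx,du,dv)=\mathbb P\{X\in dx\}\,\frac{\alpha_x(du)\,\beta_x(dv)}{\max\{|\alpha_x|,|\beta_x|\}} .$$
This measure has mass at most $1$ and is carried by triples with $u<g(x)<v$. Its $(x,u)$-marginal is dominated by $\mathbb P\{X\in dx\}\alpha_x(du)$, with missing mass $\xi_-$. Its $(x,v)$-marginal is dominated by $\mathbb P\{X\in dx\}\beta_x(dv)$, with missing mass $\xi-\xi_-$.

The two terms of $\Phi(s)$ are $\mathbb E[\alpha_X((0,s]);g>s]$ and $\mathbb E[\beta_X((s,1));g\le s]$. Therefore
$$\nu\{u\le s<v\}\le\Phi(s)\le\nu\{u\le s<v\}+\xi.\tag{11}$$

Call a triple *short* if $v-u\le2\delta$, and *long* otherwise. We discard two sets of long triples.

**Step 2: long triples with $H_x(v)\le M$.** A long triple has $u<\rho(x)-\delta$ or $v>\rho(x)+\delta$. Those of the first kind have mass at most $\mathbb P\{U<\rho-\delta\}$. For the second kind,
$$\beta_x\{v>\rho(x)+\delta,\ H_x(v)\le M\}\le M\,\mathbb P\{U>\rho(x)+\delta\mid x\}.$$
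The discarded mass is thus at most $M\,\mathbb P\{|U-\rho|>\delta\}\le M\varepsilon/\delta=\delta$.

**Step 3: long triples crossing a point of small flux.** Let $Z=\{s:\Phi(s)\le\delta^2\}$, and let $Z_0\subset Z$ be finite. Divide $[0,1]$ into at most $2/\delta$ cells of length at most $\delta$. Mark the smallest and largest points of $Z_0$ in each cell.

A long interval $(u,v)$ containing $s\in Z_0$ extends more than $\delta$ to one side of $s$, so it contains a marked point. By (11), the long triples meeting $Z_0$ have mass at most $(4/\delta)\delta^2=4\delta$. Let $Z_0$ increase to a countable dense subset of $Z$. Since the intervals are open, the long triples meeting $Z$ also have mass at most $4\delta$. We discard them.

**Step 4: the remaining long triples.** Let $\nu_0$ be the restriction of $\nu$ to these triples, and let $\eta$ be its mass. Put
$$q(s)=\nu_0\{u<s<g(x)\},\qquad j(s)=\nu_0\{g(x)\le s<v\}.$$
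Then $q+j\le\min\{\eta,\Phi\}$, and $\Phi>\delta^2$ wherever $q+j>0$. Since $\log H_x(v)=\int_{g(x)}^vh_x/H_x$, Fubini's theorem and (3) give
$$\eta L_\delta\le(1-\delta)\int\log H_x(v)\,d\nu_0\le\int_0^1\frac{j}{q+j}\,ds\le1 .$$
Thus $\eta\le1/L_\delta$, and
$$\int(g(x)-u)\,d\nu_0=\int_0^1q\,ds\le\eta\int_0^1\frac q{q+j}\,ds\le\eta(1-\eta L_\delta)\le\frac1{4L_\delta}.$$

**Step 5: collecting terms.** The left side of (4) is $\mathbb E\int(g-u)\,\alpha_X(du)$. In addition to the contribution of $\nu_0$, short triples contribute at most $2\delta$, discarded triples at most $5\delta$, and the missing mass at most $\xi_-$. This proves (4).

Every triple with $g(x)-u>2\delta$ is long, which gives the first bound in (5). Short triples with $u\le s<v$ have $u\in[s-2\delta,s]$, so their mass is at most $2\delta$. The second bound in (5) now follows from (11). ∎

### A.5 Proof of Proposition 3.5

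**The optimal order.** For types $x<x'$, we have $T<T'$ unless the first patient is a responder. Thus $\mathbb P\{T<T'\mid x,x'\}\ge1-p\ge1/2$. The mean $\mathbb E[T\mid x]$ increases strictly on each of the ranges $x\le m$ and $x>m$. It also increases between them, because $(1-p)m+p(2n+1)<n+m+1$. So the model is in family B. The score $-x$ errs only on pairs that contain a responder or share a type, which gives the bound $2\eta p+1/n$.

**Existence.** We claim that
$$\mathcal R_k(f)\ge\mathbb E[(f(X')-f(X))_+;T<T']-c_0,\tag{12}$$
where $c_0$ does not depend on $f$. For finite $k$ this holds with $c_0=0$, by bounding each risk-set sum below by its largest term.

For $k=\infty$, let $\pi_y(u)=\mathbb P\{X=y,U>u\}$, and let $\pi_*(u)$ be the smallest positive value among these. Then
$$\log r(u)\ge\max_{y:\,\pi_y(u)>0}f(y)+\log\pi_*(u).$$
The last term is integrable because the $\pi_y$ are piecewise linear. Almost surely $\pi_X(U)>0$, and $\pi_{X'}(U)>0$ on $\{T<T'\}$. This proves (12).

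Each of the type pairs $(1,2),\dots,(n-1,n),(n,1)$ has $T<T'$ with positive probability. Hence the right side of (12) tends to infinity with $\max f-\min f$. The risk is continuous and invariant under adding constants, so it has a minimizer.

**Decay of the fitted weights.** Fix a minimizer, so that $\mathbb E[W\mid X]=1$. Put $\sigma=\eta+1/k$ and $b_x=x/n-\eta p$. Each type $x>m$ occupies the rank interval $(b_{x-1},b_x)$, and responders occupy $(b_n,1)$. It follows that
$$b_{x-1}<g(x)<b_x\qquad(x>m).\tag{13}$$
For $m\le x\le n$, the event $\{U>b_x\}$ consists of the types above $x$ and the responders. The former contribute zero to $\mathbb E[W-1;U>b_x]$, and the latter at most $\mathbb E[W;X\le m]=\eta$. By (1),
$$\mathbb E[H_X(b_x);U>b_x]\le\sigma .$$

Let $Z_x=n^{-1}\sum_{y>x}w(y)$, and suppose that $H(a,b_x)\ge1$. By (13), every $y>x$ has $w(y)<a$. Lemma 3.1(ii) then gives $H_y(b_x)\ge w(y)/a$. Therefore
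$$H(a,b_x)\ge1\quad\Longrightarrow\quad Z_x\le\sigma a.\tag{14}$$
For $x>m$, take $a=w(x)=n(Z_{x-1}-Z_x)$. Since $\tau=\sigma+1/n$, we obtain
$$Z_x\le\Big(1-\frac1{\tau n}\Big)Z_{x-1}\le e^{-1/(\tau n)}Z_{x-1}.\tag{15}$$

**Position of the sickest patients.** Now let $a=\max_{x\le m}w(x)$. Let $x_0$ be the least $x\in\{m,\dots,n\}$ with $H(a,b_x)\ge1$, or $n+1$ if there is none. Put $x_1=x_0+\lceil\tau n\log(1/p)\rceil$. We claim that
$$\frac{n-x_1}n\le\frac1{(k-1)p}+2\sigma.\tag{16}$$
We may assume $x_1<n$. By (14) and (15), $Z_{x_1}\le\sigma pa$. Hence $r(s)\le Z_{x_1}+\eta pa\le2\sigma pa$ for $s\in[b_{x_1},b_n]$. Jensen's inequality, or the definition of $h$ when $k=\infty$, gives
$$h(a,s)\ge\Big(\frac1{k-1}+2\sigma p\Big)^{-1}$$
on this interval. For a type $x\le m$ of weight $a$,
$$1=\mathbb E[W\mid x]\ge pH(a,b_n)\ge p\,\frac{n-x_1}n\Big(\frac1{k-1}+2\sigma p\Big)^{-1},$$
which proves (16).

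Every type $y$ with $m<y<x_0$ has $H(a,b_y)<1<H_y(b_y)$, so $w(y)>a$. It is therefore ranked as riskier than every nonresponder of type at most $m$, although it survives longer. Thus
$$D(f)\ge2\eta(1-p)\,\frac{x_0-m-1}n.$$
Substituting (16) and using $2\sigma+\eta+2/n\le3\tau$ gives (6). ∎

## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Theorem 4.1

Let $\bar u=\mathbb E[U\mid X]$ and $e=\mathbb E[W\mid X]-1$. Since $\mathbb EW=1$, we have $\mathbb Ee_+=\mathbb E(-e)_+=\xi/2$. Jensen's inequality gives $\mathbb E|\bar u-\rho|\le\mathbb E|U-\rho|$, so
$$\mathbb E(U-\bar u)_+=\tfrac12\,\mathbb E|U-\bar u|\le\varepsilon.$$

By Lemma 3.2(ii), $h_X(g)\ge1/2$. Convexity gives $e\ge h_X(g)(\bar u-g)$, so $(\bar u-g)_+\le2e_+$. Consequently
$$d_-\le\varepsilon+\xi.\tag{17}$$

**The linear bound.** Let $k$ be finite. Since $h\le k-1$,
$$(W-1)_+\le(k-1)(U-g)_+.\tag{18}$$
On $\{g\ge\bar u\}$, Lemma 3.2(ii) and (18) give
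$$\mathbb E[(g-U)_+\mid X]\le2\,\mathbb E[(1-W)_+\mid X]\le2(k-1)\,\mathbb E[(U-\bar u)_+\mid X]+2(-e)_+ .$$
On $\{g<\bar u\}$, the left side is at most $\mathbb E[(\bar u-U)_+\mid X]=\mathbb E[(U-\bar u)_+\mid X]$. Hence $d_+\le2(k-1)\varepsilon+\xi$. Lemma 2.1 gives $D(f)\le4(d_++d_-)\le8k\varepsilon+8\xi$.

**The logarithmic bound.** By enlarging $c$, we may assume $L\ge30$ and $\xi\le1/8$. Take $\delta=\max\{L^{-2},\xi^{1/3}\}$, so that $\sqrt\varepsilon<\delta\le1/2$. If $\Phi(u)>\delta^2$, then $\xi\le\delta\,\Phi(u)$. Lemma 3.2(i) therefore implies (3), and Proposition 3.3 applies. Since $\log(\delta^2/\varepsilon)\ge L-4\log L\ge L/2$,
$$\frac1{L_\delta}\le\frac1L+O\Big(\frac{\log L}{L^2}+\delta\Big),\qquad\kappa=O\Big(\frac1L+\delta+\frac1k\Big),\tag{19}$$
with universal constants.

If $k<L$, the linear bound already gives $D(f)=O(L^{-2}+\xi)$. So let $k\ge L$. By Lemma 3.2(ii),
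$$(g-U)_+\le(1-W)(g-U)_++2\delta+16\kappa\,(1-W)\,1\{g-U>2\delta\}.\tag{20}$$
Taking expectations and using (4), (5) and (19), we get
$$d_+\le\frac1{4L}+O\Big(\frac{\log L}{L^2}+\xi^{1/3}\Big).$$
Since $d_\pm\le1$, Lemma 2.1 gives $D(f)\le2d_++6\sqrt{d_-}$. By (17), $\sqrt{d_-}=O(L^{-2}+\xi^{1/3})$, which completes the proof. ∎

### B.2 Proof of Theorem 4.2

**Upper bound in (7).** At a minimizer $\xi=0$, so Theorem 4.1 gives $D(f)\le(1+o(1))/(2L)$. It remains to prove $D(f)\le(1+o(1))k\varepsilon/4$ for finite $k$.

Lemma 3.2(ii) gives
$$(g-U)_+\le(1-W)_+\,(g-U+16\kappa)\le(1-W)_+\big((g-\rho)_++16\kappa\big)+(\rho-U)_+ .$$
Because $\mathbb E[W\mid X]=1$, inequality (18) yields $\mathbb E[(1-W)_+\mid X]\le k\,\mathbb E[(U-g)_+\mid X]$. Moreover,
$$(U-g)_+(g-\rho)_+\le\tfrac14(U-\rho)_+^2\le\tfrac14(U-\rho)_+ .$$
Combining these bounds with Lemma 2.1(i) and (17), we find
$$d_+\le\frac{k\varepsilon}8+16\kappa k\varepsilon+\frac\varepsilon2,\qquad d_-\le\varepsilon .$$
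By (19), $\kappa\to0$. Since also $k\to\infty$, Lemma 2.1(ii) gives the claim.

**Lower bound in (7).** Put $\eta_*=(2L+4/(k\varepsilon))^{-1}$. In the responder model, choose
$$n=\lceil\varepsilon^{-2}\rceil,\qquad m=\lceil\eta_*n\rceil,\qquad p=\frac{\varepsilon-\varepsilon^2}{2\eta}.$$
Then $\eta\sim\eta_*$ and $p\sim\varepsilon L+2/k\to0$. The model lies in $\mathrm P_\varepsilon$ by Proposition 3.5. Eventually $\log(1/p)\le\min\{L,\log k\}$, so
$$\tau\Big(\log\frac1p+3\Big)+\frac1{(k-1)p}\le\eta L+\frac{2\eta}{k\varepsilon}+o(1)=\frac12+o(1).$$
By (6), $D(f)\ge(1-o(1))\eta_*$. This proves (7), and the case $k=\infty$ is the first assertion of the theorem.

**Uniform order.** The upper bound follows from Theorem 4.1. By (7), the lower bound holds for $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, where $k_0$ and $\varepsilon_0$ are universal.

In the remaining cases $\min\{k\varepsilon,1/L\}=O(\varepsilon)$. Take the responder model with $n=\lceil2/\varepsilon\rceil$, $m=1$ and $p=1/2$. It lies in $\mathrm P_\varepsilon$, and ties within types force $D(f)\ge1/(2n)\ge\varepsilon/6$ for every score. ∎

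### B.3 Proof of Theorem 4.3

Implied constants in this proof may depend on $\gamma$. We may assume $L\ge30$. Put $\delta=L^{-2}$ and $M=\delta^2/\varepsilon\ge2$.

**Residuals.** Let $K(u)=\int_0^uG(s)/r(s)\,ds$ and $\psi=w(X)K(U)-G(U)$. Differentiating the risk as in (8) shows that $\mathbb E[\psi\mid X]=0$ at a minimizer.

Since $K(0)=0$ and $K(1-)=\infty$, the point
$$g(x)=\sup\{u:w(x)K(u)\le G(u)\}$$
lies in $(0,1)$. It is a nonincreasing function of $f(x)$. Put
$$z(x)=w(x)K(g(x)),\qquad H_x(u)=\frac{K(u)}{K(g(x))},\qquad W=H_X(U).$$
By monotonicity, $G(u)\ge z(x)$ for $u<g(x)$, and $G(u)\le z(x)$ for $u>g(x)$. Thus $z=z(X)\in[\gamma,1]$ and $\psi=zW-G(U)$. In particular, $\mathbb E[W\mid X]\le1/\gamma$.

**The flux condition.** Fubini's theorem gives
$$\ell(u):=\mathbb E[\psi;U>u]=r(u)K(u),$$
so $h_x/H_x=K'/K=G/\ell$ almost everywhere. Since $\mathbb E[\psi;g>u]=0$,
$$\ell(u)=\mathbb E[\psi;g\le u<U]+\mathbb E[-\psi;U\le u<g].$$
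Let $u$ be a continuity point of $G$. On the first event, $\psi\ge z(W-1)\ge G(u)(W-1)$. On the second, $-\psi\ge G(U)(1-W)\ge G(u)(1-W)$. Hence
$$\frac{K'(u)}{K(u)}\Big(\mathbb E[W-1;g\le u<U]+\mathbb E[1-W;U\le u<g]\Big)\le1.$$
The expression in parentheses is at least $\Phi(u)$, so (3) holds. Integrating over $u$ also gives
$$\mathbb E[(W-1)\log W]\le1.\tag{21}$$

**Bounds on $d_-$ and $\xi_-$.** As $r$ is nonincreasing, $K(g)\le1/r(g)$, and $K(U)-K(g)\ge\gamma(U-g)/r(g)$ on $\{U>g\}$. On that event, therefore, $\psi\ge z(W-1)\ge\gamma^2(U-g)$. Since $\psi\ge-1$ always,
$$\gamma^2\,\mathbb E[(U-g)_+\mid X]\le\mathbb P\{U\le g\mid X\}.$$
Use this on $\{g<\rho-\sqrt\varepsilon\}$, and use $(U-g)_+\le(U-\rho)_++\sqrt\varepsilon$ elsewhere. Markov's inequality gives $d_-\le3\sqrt\varepsilon/\gamma^2$.

Next, extend $G$ by $1$ to nonpositive arguments. Then $z\le G(U-\delta)$ on $\{U-g<\delta\}$, and $\mathbb E[G(U-\delta)-G(U)]\le\delta$. As $1-\mathbb E[W\mid X]=\mathbb E[z-G(U)\mid X]/z$, we obtain
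$$\xi_-\le\frac{\delta+d_-/\delta}\gamma=O(\delta).$$

**An upper bound on $\ell$.** We have $\mathbb E[\psi;\rho>u-\delta]=0$ and $-1\le\psi\le W$. Therefore
$$\ell(u)\le\mathbb E[W;U>\rho+\delta]+\mathbb P\{U\le u,\ \rho>u-\delta\}.$$
The second term is at most $2\delta+\varepsilon/\delta$. By (21), the first is at most
$$\frac{M\varepsilon}\delta+\mathbb E[W;W>M]\le\delta+\frac2{\log M}.$$
Thus $\ell_*:=\sup_u\ell(u)=O(1/L)$.

**Conclusion.** Since $K'/K\ge\gamma/\ell_*$, on $\{U<g\}$ we have
$$W(g-U)\le\frac{\ell_*}\gamma\,W\log\frac1W\le\frac{\ell_*}\gamma(1-W).$$
So (20) holds with $\ell_*/\gamma$ in place of $16\kappa$. Inequality (4) and the first bound in (5) give
$$d_+\le\frac1{4L}+O\Big(\frac{\log L}{L^2}\Big).$$
The theorem follows from $D(f)\le2d_++6\sqrt{d_-}$. ∎
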